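# Locating the First Split of Convex Segmentation by Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the bound of Katz and Crammer on the location of the first split in convex segmentation, with the original assumptions and constants. A split beyond the true boundary is ruled out once a block average and its mirror image are both positive. The two statistics have the same mean and weight vectors of the same length, so one Hoeffding estimate covers both. The same construction removes the segment length from the logarithm in the bound.

## 1 Introduction

Dividing a sequence into homogeneous pieces is a recurring task in the analysis of speech, text and genomic data. One convex approach fits a piecewise constant sequence to the samples and penalizes the sizes of its jumps. When the penalty is lowered, the first jump appears at the peak of a cumulative sum. Katz and Crammer (2014) built a top-down segmentation algorithm on this rule. Their main theorem bounds the probability that, for two segments of bounded samples, the split falls far beyond the true boundary.

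Their proof compares each candidate split with the true one through two linear statistics. These have different means and variances, and lead to two different exponents which must then be compared. We replace the second statistic by a reflection of the first. Only one exponent remains, and it is the one in the theorem. The only tools are Hoeffding's inequality and a union bound.

We also show that both of our statistics are reverse martingales. This improves the error threshold from $\log(2n_2/\delta)/C$ to $\log(2/\delta)/C$, where $n_2$ is the length of the second segment, $\delta$ is the failure probability, and $C$ is the original constant.

**Notation:** The samples are $x_1,\dots,x_n\in\mathbb R$, their mean is $\bar x$, and $y_i=x_i-\bar x$ are the centered samples. We write $x$ and $y$ for the corresponding vectors. Inner products and norms are Euclidean.

## 2 Convex Segmentation

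With uniform weights and no outliers, convex segmentation solves

$$
\min_{c\in\mathbb R^n}\Big\{\frac12\sum_{i=1}^n(x_i-c_i)^2+\lambda\sum_{i=1}^{n-1}|c_{i+1}-c_i|\Big\},\tag{1}
$$

where $\lambda>0$. A segment ends wherever $c_{i+1}\ne c_i$. For $1\le i<n$, let $\bar x_1(i)$ be the mean of the first $i$ samples and $\bar x_2(i)$ the mean of the rest. A split after sample $i$ has the score

$$
G(i)\triangleq\frac{i(n-i)}{n}\,\big|\bar x_2(i)-\bar x_1(i)\big|=\Big|\sum_{j>i}y_j\Big|.\tag{2}
$$

The second equality holds because $\bar x_2(i)-\bar x=\frac in(\bar x_2(i)-\bar x_1(i))$. The estimator analyzed by Katz and Crammer is a maximizer $i^*$ of $G$. We allow ties to be broken arbitrarily. The following known fact (Bleakley and Vert 2011; Katz and Crammer 2014) links this estimator to Eq. (1).

**Lemma 1.** *Let $\lambda^*=\max_iG(i)$. For $\lambda\ge\lambda^*$ the solution of Eq. (1) is constant. For $\lambda<\lambda^*$ close enough to $\lambda^*$ it is not constant, and it jumps only at maximizers of $G$.*

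A proof is included in Appendix A.1 for completeness. The analysis below uses only Eq. (2).

### 2.1 Analysis of the First Split for Two Segments

Let the samples be independent, with $|x_i|\le M/2$. The first $n_1\ge1$ samples are identically distributed with mean $\mu_1$, and the remaining $n_2=n-n_1\ge1$ are identically distributed with mean $\mu_2$. Assume $\Delta\mu\triangleq\mu_2-\mu_1\neq0$. We measure positions from the true boundary, and set

$$
g(m)\triangleq G(n_1+m),\qquad m^*\triangleq i^*-n_1,\qquad C\triangleq\frac{2\,\Delta\mu^2\,n_1^2}{M^2n^2}.
$$

**Theorem 2** (Katz and Crammer 2014, Theorem 3). *For $\delta\in(0,1)$ and $m_0=\log(2n_2/\delta)/C$,*

$$
\mathbb P(m^*\ge m_0)\le\delta .
$$

The proof is in Appendix A.2. Its idea is as follows. Let $a_m$ be the average of the first $m$ centered samples of the second segment, and reflect it about the average of that whole segment:

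$$
b_m=2a_{n_2}-a_m .
$$

If $a_m$ and $b_m$ are positive, then $g(m)<g(0)$. The reflection preserves both the sum and the sum of squares of the averaging weights, so the tail bound for $a_m$ also holds for $b_m$.

As $m$ varies, the center $a_{n_2}$ of the reflection stays fixed. Hence $b_m$ inherits the reverse martingale property of a running average, and the union bound over positions can be dropped.

**Theorem 3.** *Let $C'=2\Delta\mu^2n_2^2/(M^2n^2)$. For every $t>0$,*

$$
\mathbb P(m^*\ge t)\le2e^{-Ct},\qquad \mathbb P(m^*\le-t)\le2e^{-C't}.
$$

*In particular, Theorem 2 remains true with $m_0=\log(2/\delta)/C$.*

The proof is in Appendix A.3. Theorem 2 does not depend on it.

Theorem 2 is one-sided, as is the inequality stated and proved by Katz and Crammer. Theorem 3 gives the two-sided bound $\mathbb P(|m^*|\ge t)\le2e^{-Ct}+2e^{-C't}$. One cannot simply put $|m^*|$ in place of $m^*$ in Theorem 2. To see this, let $n$ be even, $n_2=1$ and $x_n=1$, and let the other samples be uniform random signs. With $M=2$ we have $C\ge1/8$, so $m_0$ stays bounded as $n$ grows. If $|m^*|<m_0$, then Eq. (2) gives $\max_iG(i)\le2(m_0+1)$. However,

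$$
G(n/2)=\frac12\Big|\sum_{j>n/2}x_j-\sum_{j\le n/2}x_j\Big|
$$

tends to infinity in probability, by the central limit theorem. Thus $\mathbb P(|m^*|\ge m_0)\to1$ in this example.

## 3 Related Work and Conclusion

The closest work is the original proof of Katz and Crammer (2014). We keep its outline of two linear statistics per position, Hoeffding's inequality and a union bound, and our $ma_m$ is their statistic $W_m^-$. They expand $W_m^-$ and a second statistic $W_m^+$ over three blocks of samples, and compute a mean and a sum of squared coefficients for each. Up to a common factor, the resulting exponents are

$$
\frac{m}{n-m}\qquad\text{and}\qquad\frac{(2n_2-m)^2}{m(n-m-4n_1)+4n_1n_2}.
$$

Their argument needs the second to dominate the first, a fact they state without proof. Using $b_m$ in place of $W_m^+$ removes the expansions, the second exponent and the comparison. It also covers ties in the score. We know of no other proof of Theorem 2 with its constants, and of no earlier use of this reflection for the problem.

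Estimators that maximize a weighted cumulative sum have a long history; see Carlstein (1988), Dümbgen (1991), and Ben Hariz, Wylie, and Zhang (2007) for convergence rates. Ferger (2001) obtained exponential and polynomial tail bounds for estimators of this kind, using martingale maximal inequalities. Brunel (2018) gave an exponential tail bound with no factor depending on the sample size, for least squares when the two means are known. We therefore claim no novelty for the general form of Theorem 3, and we have not compared its constants with Ferger's. Bleakley and Vert (2011) analyzed the first split for fixed length and growing dimension. Finally, treating running averages as reverse martingales and applying Doob's maximal argument is classical; see Manole and Ramdas (2021) for an account.

We have shown that a block average and its reflection suffice to locate the first split, and that they yield a stronger bound with little extra work. The argument uses uniform weights in the penalty. It would be interesting to find a similar one for the weighted score.

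## Appendix A: Proofs

We use the inequality of Hoeffding (1963, Theorem 2 and its proof) in the following form. Let the $x_i$ be independent with $|x_i|\le M/2$, and let $Z=\sum_i\alpha_ix_i$, where the fixed coefficients satisfy $\sum_i\alpha_i^2\le1/m$. Then for $r>0$ and $\theta\in\mathbb R$,

$$
\mathbb P(Z\le\mathbb EZ-r)\le e^{-2mr^2/M^2},\qquad
\mathbb E\,e^{\theta(Z-\mathbb EZ)}\le e^{\theta^2M^2/(8m)}.\tag{3}
$$

The second bound is needed only for Theorem 3.

### A.1 Proof of Lemma 1

Write $c_i=\bar x+h_i$, $d_i=h_{i+1}-h_i$ and $T_i=\sum_{j>i}y_j$, so that $G(i)=|T_i|$. Since $\sum_jy_j=0$, summation by parts shows that the objective minus its value at $h=0$ is

$$
\frac12\|h\|^2+\sum_{i<n}\big(\lambda|d_i|-T_id_i\big).
$$

For $\lambda\ge\lambda^*$ this is positive unless $h=0$. For $\lambda<\lambda^*$ it is nonnegative for constant $h$, and negative for a small step at $i^*$ with the sign of $T_{i^*}$. The minimizer is then not constant, and satisfies

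$$
\tfrac12\|h\|^2\le(\lambda^*-\lambda)\sum_i|d_i|\le2\sqrt n\,(\lambda^*-\lambda)\|h\|.
$$

Hence $h\to0$ as $\lambda\uparrow\lambda^*$. If $d_i\ne0$, differentiating in $d_i$ with $h_1$ and the other increments fixed gives $|T_i-\sum_{j>i}h_j|=\lambda$. For $\lambda$ close to $\lambda^*$, this excludes every $i$ with $|T_i|<\lambda^*$. ∎

### A.2 Proof of Theorem 2

On the second segment, each $y_i$ has mean $\eta\triangleq n_1\Delta\mu/n$, and $C=2\eta^2/M^2$. Replacing $x$ by $-x$ leaves $G$ unchanged, so assume $\eta>0$.

For $1\le m\le n_2$, let $u_m\in\mathbb R^n$ equal $1/m$ at positions $n_1+1,\dots,n_1+m$ and $0$ elsewhere, and let $v_m=2u_{n_2}-u_m$. Both vectors are supported on the second segment and have entries summing to $1$. Both have squared norm $1/m$, since $\|v_m\|^2=\frac4{n_2}-\frac4{n_2}+\frac1m$. Put

$$
a_m=\langle u_m,y\rangle,\qquad b_m=\langle v_m,y\rangle,\qquad T=n_2a_{n_2}.
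$$

If $a_m$ and $b_m$ are positive, then $0<ma_m<n_2(a_m+b_m)=2T$. By Eq. (2), for $m<n_2$,

$$
a_m>0\ \text{ and }\ b_m>0\quad\Longrightarrow\quad g(m)=|T-ma_m|<T=g(0).\tag{4}
$$

Let $w$ be either $u_m$ or $v_m$. Then $\langle w,y\rangle=\sum_i(w_i-\frac1n)x_i$ has mean $\eta$, and its squared coefficients sum to $\frac1m-\frac1n\le\frac1m$. So Eq. (3) gives

$$
\mathbb P\big(\langle w,y\rangle\le0\big)\le e^{-Cm}.
$$

Since $g(m^*)\ge g(0)$, Eq. (4) shows that $m^*\ge m_0$ forces $a_m\le0$ or $b_m\le0$ for some $m$ with $m_0\le m<n_2$. There are at most $2n_2$ such events, each of probability at most $e^{-Cm_0}=\delta/(2n_2)$. ∎

### A.3 Proof of Theorem 3

Keep the notation of A.2 and let $k=\lceil t\rceil$. For the first bound we may assume $k<n_2$, since otherwise the event is empty.

Let $\mathcal F_m$ be the $\sigma$-field generated by the sum $x_{n_1+1}+\dots+x_{n_1+m}$ and by all samples outside this block. These $\sigma$-fields decrease in $m$, and $\bar x$, $a_m$ and $a_{n_2}$ are $\mathcal F_m$-measurable. By symmetry, the conditional mean of each sample in the block, given $\mathcal F_m$, is the block average. Therefore, for either of the sequences $Z=a$ and $Z=b$,

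$$
\mathbb E[Z_k\mid\mathcal F_m]=Z_m\qquad(k\le m\le n_2).
$$

Let $E_m\in\mathcal F_m$ be the event that $m$ is the largest index in $\{k,\dots,n_2\}$ with $Z_m\le0$, and set $\theta=4k\eta/M^2$. On $E_m$, Jensen's inequality gives $\mathbb E[e^{-\theta Z_k}\mid\mathcal F_m]\ge e^{-\theta Z_m}\ge1$. The events $E_m$ are disjoint, so by Eq. (3),

$$
\mathbb P\Big(\min_{k\le m\le n_2}Z_m\le0\Big)
\le\sum_{m=k}^{n_2}\mathbb E\big[e^{-\theta Z_k}\mathbf 1_{E_m}\big]
\le\mathbb E\,e^{-\theta Z_k}
\le e^{-\theta\eta+\theta^2M^2/(8k)}=e^{-Ck}.
$$

Adding the bounds for $a$ and $b$ and using Eq. (4) gives $\mathbb P(m^*\ge t)\le2e^{-Ct}$. Reversing the order of the samples exchanges $n_1$ with $n_2$ and $m^*$ with $-m^*$, which gives the second bound. ∎
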